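\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathsf{D}}

\begin{document}

\title{Random access codes and eavesdroppers that almost obey information causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An eavesdropper who plants a no-signaling random access code box (racbox) in a key distribution device can, after a small leak, read a key bit of her choice. Perfect racboxes violate information causality (IC), and Chaturvedi, Horodecki and Paw{\l}owski raised the question of extracting secrecy under this principle.\\
We consider two quantum devices that each receive all $n$ inputs at once and carry any fixed positive amount of white noise. For every protocol of positive key rate, with arbitrary public discussion, we construct an attack that leaves the statistics unchanged and guesses any chosen key bit with constant advantage. The attack almost obeys IC. With $c$ copies of the attacked devices, $J$ data bits, arbitrary entanglement and adaptive wirings, the IC bound is exceeded by at most $Jc\,2^{-\Omega(n)}$ bits across every bipartition.\\
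For noisy CHSH devices, $O(n)$ bits of discussion and tests without additional entanglement, the excess is at most $c\,2^{-2^{\Omega(n)}}$ for every $J$, and the original IC inequality holds exactly for exponentially many copies. The same method shows that $n$-bit inner product boxes of bias $\Theta(1/\sqrt n)$, exponentially above the quantum value, obey the original inequality for up to $2^{n+1}$ copies. Whether these boxes obey IC exactly for an unlimited number of copies remains open.
\end{abstract}

\maketitle

\section{Introduction}
\noindent The box of Popescu and Rohrlich \cite{PR} respects no-signaling, yet it lets a receiver read any one of a sender's bits from a one-bit message \cite{vD}. Information causality (IC) \cite{IC} forbids such random access codes (RACs): the information available about the separate entries of a database cannot add up to more than the message carries. Quantum theory obeys IC, and IC implies the Tsirelson bound.

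Cryptography gives a reason to ask how much of quantum theory such a principle can replace. No-signaling alone yields secret key \cite{BHK}. It does so at a positive rate and in the presence of noise if no-signaling also holds between the rounds \cite{MRCWB}. When each party has a single device that takes all its inputs at once, privacy amplification fails against a no-signaling eavesdropper \cite{HRW}; see \cite{AT,SW} for devices used sequentially. Against a quantum eavesdropper, two such parallel devices do give key at a positive rate, with noise \cite{JMS,Vidick}.

Chaturvedi, Horodecki and Paw{\l}owski \cite{CHP} studied the racbox (RB) of \cite{Grudka}, a box that acts as a RAC once its output is passed to the other side. They recalled an attack in which Eve plants such a box in the devices and, after its output leaks, reads a key bit of her choice. An attack of this kind appears in \cite{BCK}. They noted that IC excludes the box, and left secrecy extraction under IC for future work. Since then, security against individual attacks has been derived from a multipartite form of IC \cite{Pollyceno}. We know of no earlier result on general attacks.

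To attack a protocol within IC, one must control every IC test on many copies of a box far outside the quantum set. Pompili and Weilenmann \cite{PW} found post-quantum boxes that obey IC for any number of copies. For binary outcomes, however, their criterion certifies only macroscopically local boxes \cite{BO,NW}. Bagci and Oikonomou \cite{BO} went further for the $n$-bit inner product box, whose quantum bias is $2^{-n/2}$. They certified bias $1/(4\sqrt n)$ for $\sqrt n$ copies, and bias $(n/16)2^{-n/2}$ for $2^{n/2}$ copies.

In this work we show that the RAC attack survives IC up to a negligible error. The argument has two parts.

In the first part we build the attack, for parallel devices with white noise and keys longer than a constant that depends on the noise. No Trojan horse is needed. A device replaces its noise by the output of an RB, and we prove that the public discussion of every correct protocol then leaks enough of this output to activate the RB.

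In the second part we show that a noisy RB of this kind is almost useless in an IC test. The sender must spend many bits to activate it, and these bits pay for what the receiver gains. For protocols of positive rate, Eve keeps a constant advantage, while every test of subexponential size shows an exponentially small excess, even with arbitrary entanglement. For CHSH devices, linear discussion and tests without additional entanglement, the excess per copy is doubly exponentially small. Theorem \ref{main} collects these conclusions. We do not prove that the excess is exactly zero for an unlimited number of copies.

\section{The attack}
\noindent We first define the resources and then relate the noise in the devices to the leak that Eve needs. All alphabets and dimensions are finite. Logarithms are to base 2, $\KL$ is relative entropy, and $U$ is a uniform distribution.

\subsection*{Devices, protocols and the $(N,k,\gamma)$ RB}
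\noindent Let $P$ be a quantum box with at most $2^{s'}$ inputs per side and outputs in $\{0,1\}^s$. Let $0<\varepsilon<1$. The \textbf{honest devices} consist of $n$ independent copies of
\begin{equation}
(1-\varepsilon)P+\varepsilon U .
\end{equation}
Alice enters her whole input string $x$ at once and obtains the string $a$. Bob likewise enters $y$ and obtains $b$. Equivalently, each round belongs to a hidden set $S$ with probability $\varepsilon$, the strings $a_S,b_S$ are independent and uniform, and the other rounds follow $P$.

In a \textbf{protocol} each party uses its device once, at any stage of an arbitrary public discussion, and may use private coins. The inputs need not be announced. Let $T\in\mathcal T$ be the transcript and $K_A,K_B\in\{\pm1\}^\ell$ the keys. After an abort the keys are set to independent uniform strings. Put $\delta=1/100$. We call the protocol \textbf{correct} if, on the honest devices,
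\begin{enumerate}
\item $\Pr[K_A\ne K_B]\le\delta$;
\item $(T,K_A)$ is within total variation distance $\delta$ of $T$ paired with an independent uniform key.
\end{enumerate}

An \textbf{\boldmath$(N,k,\gamma)$ RB}, with $0<\gamma\le1$, has two sides. The data side has an input $w\in\mathcal W$ and an output $r\in\mathcal R$, where $|\mathcal R|\ge2$ and $|\mathcal W||\mathcal R|\le2^N$. The query side has an input $q\in\mathcal Q$ and an output $e=\pm1$. The distribution is
\begin{equation}\label{rb}
P(r,e|w,q)=\frac{1+\gamma\,e\,g(q,w,r)}{2|\mathcal R|},
\end{equation}
where, for all $q,w$ and uniform $r$,
\begin{equation}\label{sparse}
|g|\le1,\qquad \E_r\,g=0,\qquad \E_r|g|\le2^{-k}.
\end{equation}
Both marginals are uniform, so the box is no-signaling. The basic example is
\begin{equation}\label{example}
w\in\{\pm1\}^{N-k},\quad r\in\{0,1\}^k,\quad q=(j,r'),\quad g=\tfrac12\,w_j\big(\mathbf 1[r'=r]-2^{-k}\big).
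\end{equation}
This is a noisy RAC for $w$ that responds when the query contains the $k$-bit output $r$.

\subsection*{Relationships}
\noindent Let $\alpha_{t,\kappa}(x,a)$ be the probability, over Alice's coins, that she enters $x$, sends her part of $t$ and outputs $\kappa$, when her device returns $a$ and Bob sends his part of $t$. Define $\beta_{t,\kappa}(y,b)$ in the same way for Bob. Since the devices are no-signaling for each $S$,
\begin{equation}\label{product}
\Pr[S,x,y,a,b,t,\kappa,\kappa']=\alpha_{t,\kappa}(x,a)\,\beta_{t,\kappa'}(y,b)\,P(S,a,b|x,y).
\end{equation}
Put $\alpha_t=\sum_\kappa\alpha_{t,\kappa}$ and $\beta_t=\sum_\kappa\beta_{t,\kappa}$. A bar denotes the uniform average over the outputs in $S$. We say that \emph{Alice leaks} if $\alpha_T>2^k\bar\alpha_T$, and that \emph{Bob leaks} if $\beta_T>2^k\bar\beta_T$. A leak means that the transcript reveals more than $k$ bits about that party's noise.

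\begin{lemma}\label{leak}
Let
\begin{equation}\label{kdef}
\theta=\frac{\varepsilon}{s\,4^{s+1}},\qquad k=\Big\lfloor\frac{\theta(\ell-1)}4\Big\rfloor .
\end{equation}
In every correct protocol, at least one party leaks with probability at least $1-5\delta-2^{1-k}$.
\end{lemma}
The proof is in Appendix A. An RB turns this leak into knowledge of the key.

\begin{theorem}\label{attack}
Consider a correct protocol with $k\ge16$ in (\ref{kdef}). Let $N\ge n(s'+2s+1)$ be an integer and let $0<\gamma\le1$. Then $k\le N$, and there is a tripartite box, wired from $n$ copies of $P$, shared randomness and one $(N,k,\gamma)$ RB with $|\mathcal Q|=\ell|\mathcal T|$, such that:
\begin{enumerate}
\item Alice and Bob see exactly the statistics of the honest devices;
\item Eve can choose any index $i$ after the protocol ends, and for each $i$ she guesses the $i$th bit of $K_A$ with probability at least $\frac12+\frac\gamma{10}$.
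\end{enumerate}
\end{theorem}
By Lemma \ref{leak}, one of the parties leaks with probability at least $(1-5\delta-2^{1-k})/2>0.47$. Suppose that it is Alice.

By (\ref{product}), the two keys are independent given $(x,a,T)$. A fresh sample from the conditional law of $K_B$ therefore equals $K_A$ with probability at least $1-\delta$. So there is a function $\hat K(x,a,T)$ that equals $K_A$ with at least this probability. The same argument gives a function of $(y,b,T)$ that predicts $K_A$, so the case of Bob is identical.

The attacked devices work as follows.
\begin{enumerate}
\item They share the random set $S$ and obtain the outputs outside $S$ from $P$.
\item Bob's device fills the positions in $S$ with uniform bits.
\item Alice's device enters $w=(x,S,a_{S^c})$ into the RB. It obtains $r\in(\{0,1\}^s)^n$ and sets $a_S=r_S$.
\item Eve enters $q=(T,i)$ and outputs $e$.
\end{enumerate}
Since $r$ is uniform, the statistics are the honest ones. Define
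\begin{equation}
g_0\big((t,i),w,r\big)=\mathbf 1[\alpha_t>2^k\bar\alpha_t]\;\hat K_i(x,a,t),\qquad g=\tfrac12\big(g_0-\E_rg_0\big).
\end{equation}
For fixed $t,w$, Markov's inequality shows that the indicator equals 1 for at most a fraction $2^{-k}$ of the strings $r$. Hence (\ref{sparse}) holds. Since leaks do occur, this also gives $k\le sn\le N$. Finally,
\begin{equation}
\E\big[e\,(K_A)_i\big]=\gamma\,\E\big[g\,(K_A)_i\big]\ge\frac\gamma2\big(0.47-2\delta-2^{-k}\big)\ge\frac\gamma5 .\qquad\blacksquare
\end{equation}

\section{From no-signaling to information causality}
\noindent For $\gamma=1$ an RB can violate IC grossly, as (\ref{example}) shows. We now determine how far $\gamma$ must be lowered.

\subsection*{IC tests}
\noindent In an \textbf{IC test} a sender holds bits $D=(D_1,\dots,D_J)$ with any joint distribution. She uses her parts of the shared resources in an adaptive order with adaptive inputs. Her record $R$ consists of $D$, her coins and her outcomes. A classical message $M$ is produced from $R$ by any channel. The receiver gets $M$ and an index $j$, uses his parts in his own adaptive order, and outputs $G_j$. Either party may hold either side of each box. The \textbf{excess} of the test is
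\begin{equation}\label{excess}
\mathcal E=\sum_{j=1}^JI(D_j:G_j|D_{<j})-I(R:M).
\end{equation}
The inequality $\mathcal E\le0$ is the strengthened form of IC, with noisy channels and correlated data \cite{MP,JGM,PW}. It implies
\begin{equation}\label{original}
\sum_{j=1}^JI(D_j:G_j|D_{<j})\le H(M).
\end{equation}
For independent data, (\ref{original}) in turn implies the original inequality $\sum_jI(D_j:G_j)\le H(M)$ of \cite{IC}.

A box whose two sides belong to the same party can be replaced by private coins. We therefore only consider boxes split between the parties.

\subsection*{Relationships}
\noindent Our first bound allows every quantum resource.

\begin{theorem}\label{quantum}
Let $16\le k\le N$ and $\gamma\le k/(13N)$. Every IC test with $J$ data bits that uses an arbitrary shared quantum state and $c$ boxes, each an $(N,k,\gamma)$ RB, has
\begin{equation}
\mathcal E\le4Jc\,2^{-k/20}.
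\end{equation}
\end{theorem}
The proof is in Appendix B. It goes backwards through the sender's strategy and replaces each RB by a register that is usually empty. The information in this register is paid for by the information spent on $r$. The plan of building one auxiliary system that serves every index $j$ is also used in \cite{PW}.

The second bound is much smaller and does not depend on $J$. By a CHSH box of visibility $v\in[0,1]$ we mean the quantum box
\begin{equation}
P_v(a,b|x,y)=\tfrac14\Big(1+\tfrac{v}{\sqrt2}\,ab\,(-1)^{xy}\Big),\qquad x,y\in\{0,1\},\quad a,b=\pm1 .
\end{equation}

\begin{theorem}\label{classical}
Let $N\ge16$ be an integer. Suppose that the parties share only randomness, any number of boxes $P_v$, and $c$ further boxes, each of one of these kinds:
\begin{enumerate}
\item[(i)] an $(N,k,\gamma)$ RB with $16\le k\le N$, $2|\mathcal Q|\le2^N$ and $\gamma\le\frac16\sqrt{k/N}$;
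\item[(ii)] a box $\frac14(1+\gamma\,ab\,u(x,y))$ with $a,b=\pm1$, $|u|\le1$, at most $2^{N-1}$ inputs per side and $0<\gamma\le1/(6\sqrt N)$.
\end{enumerate}
Then every IC test has
\begin{equation}
\mathcal E\le c\,4^{-2^N}.
\end{equation}
If moreover $v\le1-2^{-N}$ and the sender's box outputs total at most $2^N$ bits, then (\ref{original}) holds exactly.
\end{theorem}
The proof is in Appendix C. There the auxiliary system does not simulate the receiver's outcomes. It only gives unbiased estimates of them with no larger variance, which costs far less information.

\textit{Tightness.} Take the RB (\ref{example}), let $w$ be uniform data, and send $r$. Each of the $N-k$ bits is guessed with bias at least $\gamma/4$. The sum of informations is then at least $(N-k)\gamma^2/32$, while $H(M)=k$. So a single copy violates IC once $\gamma^2>32k/(N-k)$, and the order $\sqrt{k/N}$ in Theorem \ref{classical} cannot be improved.

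Taking $u(x,y)=(-1)^{x\cdot y}$ and $N=n+1$ gives the following.

\begin{corollary}\label{ip}
For $n\ge15$, the $n$-bit inner product box of bias $1/(6\sqrt{n+1})$ satisfies (\ref{original}) in every test that uses shared randomness and at most $2^{n+1}$ copies. With any number $c$ of copies its excess is at most $c\,4^{-2^{n+1}}$.
\end{corollary}
At this order of bias, the earlier result covered $\sqrt n$ copies \cite{BO}. That result gives $\mathcal E\le0$ also for noisy channels, where ours has the stated additive error.

\subsection*{Key distribution under information causality}
\noindent Consider $c$ copies of the tripartite box of Theorem \ref{attack}. Divide their $3c$ terminals between a sender and a receiver in any way, possibly differently for different copies.

\begin{theorem}\label{main}
Consider any correct protocol on the honest devices, with $k\ge16$ in (\ref{kdef}).
\begin{enumerate}
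\item[(a)] Let $N=n(s'+2s+1)$. There is an attack with the honest statistics in which Eve guesses any chosen key bit with probability at least
\begin{equation}
\frac12+\frac{k}{130N}.
\end{equation}
Every IC test with $J$ data bits, $c$ copies of the attack and arbitrary additional entanglement has $\mathcal E\le4Jc\,2^{-k/20}$.
\item[(b)] Let $P=P_v$, and let $N\ge\max\{4n,\log(2\ell|\mathcal T|)\}$ be an integer. There is an attack with the honest statistics in which Eve guesses any chosen key bit with probability at least
\begin{equation}
\frac12+\frac1{60}\sqrt{\frac kN}.
\end{equation}
Every IC test with $c$ copies of the attack and shared randomness has $\mathcal E\le c\,4^{-2^N}$. If $v\le1-2^{-N}$ and $c\le2^N/N$, then (\ref{original}) holds exactly.
\end{enumerate}
\end{theorem}
A test on copies of the attack is a test on their components. Adding internal variables to the record does not change $I(R:M)$. For (a), combine Theorems \ref{attack} and \ref{quantum} with $\gamma=k/(13N)$. For (b), combine Theorems \ref{attack} and \ref{classical} with $\gamma=\frac16\sqrt{k/N}$. In (b) the split boxes of one copy give the sender at most $2n\le N$ output bits. $\blacksquare$

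If $\ell=\Omega(n)$ then $k=\Omega(n)$. Eve's advantage is then a positive constant in (a), and also in (b) when the discussion has $O(n)$ bits. CHSH devices of any visibility $0<V<1$ are covered by (b) with $v=1-\varepsilon=\sqrt V$. For them, even a key of $\lceil1+1024/\varepsilon\rceil$ bits leaves Eve an advantage of at least $1/(15\sqrt N)$. This is not negligible when the discussion has polynomial length.

\section{Conclusions and Further Directions}
\noindent IC removes the perfect RB, but a noisy RB is enough for the attack, and the protocol itself supplies the leak. Consequently, no proof of security at a positive rate for two noisy parallel devices can rest only on no-signaling and bipartite IC while tolerating the errors of Theorem \ref{main}. Quantum theory does give security in this setting \cite{JMS,Vidick}. Those proofs therefore rely on something that IC tests of subexponential size cannot detect beyond an exponentially small excess.

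Three questions remain. First, can the error in Theorem \ref{classical} be removed? It arises only because Appendix C uses finitely many scales of bias. Removing it would settle the question of \cite{BO} on whether a box that is not macroscopically local can pass every IC test. Second, is there a similar attack on devices that must answer each round before receiving the next input? Third, do macroscopic locality \cite{NW} or multipartite forms of IC \cite{Pollyceno} restore security against general attacks?

\section*{Appendix A: proof of Lemma \ref{leak}}
We use hypercontractivity, as is done for the communication cost of common randomness in \cite{GR}. Part I gives an inequality for the noise. Part II applies it to the protocol.

\subsection*{Part I}
Fix $x,y$. In this appendix $\E$ averages over $P(S,a,b|x,y)$. Let $G=(S,a_{S^c},b_{S^c})$ and $p=2/(1+\theta)$. We claim that every function $h(a,b)\ge0$ satisfies
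\begin{equation}\label{hyper}
\big\|\E[h|G]\big\|_2\le\|h\|_p .
\end{equation}
By Minkowski's integral inequality, a tensor product of $L^p\to L^2$ contractions with $p\le2$ is again a contraction. So it is enough to take $n=1$. With $\mu$ the law of $(a,b)$,
\begin{equation}\label{oneround}
\big\|\E[h|G]\big\|_2^2=\E_\mu h^2-\varepsilon\Var_U h .
\end{equation}

Put $\Xi_\mu=\E_\mu h^2-(\E_\mu h^p)^{2/p}$. For the convex function $\phi(z)=z^{2/p}$ we have
\[
\Xi_\mu=\min_{z\ge0}\ \E_\mu\big[\phi(h^p)-\phi(z)-\phi'(z)(h^p-z)\big].
\]
The bracket is nonnegative and $\mu\le4^sU$, so $\Xi_\mu\le4^s\,\Xi_U$.

The Bonami--Beckner inequality on the uniform cube $\{0,1\}^{2s}$ states that $(\E_Uh^p)^{2/p}\ge\sum_I(p-1)^{|I|}\hat h(I)^2$, where $\hat h(I)$ are the Fourier coefficients \cite{OD}. Hence $\Xi_U\le2s(2-p)\Var_Uh\le4s\theta\Var_Uh$. This gives $\Xi_\mu\le\varepsilon\Var_Uh$, which together with (\ref{oneround}) proves (\ref{hyper}).

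Now fix $t,\kappa$, and let $F=\alpha_{t,\kappa}\beta_{t,\kappa}$ and $\bar F=\E[F|G]=\bar\alpha_{t,\kappa}\bar\beta_{t,\kappa}$. We use Cauchy--Schwarz, then (\ref{hyper}) with $\|h\|_p\le\|h\|_1^\theta\|h\|_2^{1-\theta}$, and then Cauchy--Schwarz again:
\begin{align}
\E\sqrt{F\bar F}&\le\big\|\E[\sqrt F\,|G]\big\|_2\,(\E F)^{1/2}\le\big(\E\sqrt F\big)^\theta(\E F)^{1-\theta/2}\nonumber\\
&\le(\E F)^{1-\theta}\Big(\sqrt{\E F\;\E\alpha_{t,\kappa}\;\E\beta_{t,\kappa}}\Big)^{\theta}.\label{rect}
\end{align}

\subsection*{Part II}
Call $(t,\kappa)$ \emph{flat} if $\Pr[T=t,K_A=\kappa]\le2^{1-\ell}\Pr[T=t]$. By the second condition of correctness, $(T,K_A)$ is flat except with probability $2\delta$.

Put $A_{t,\kappa}=\sum_x\E\alpha_{t,\kappa}$ and $B_{t,\kappa}=\sum_y\E\beta_{t,\kappa}$, and let $A_t,B_t$ be their sums over $\kappa$. Running the protocol on the product of the two marginal devices shows that $\sum_tA_tB_t=1$. By Cauchy--Schwarz,
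\begin{align*}
\sum_{(t,\kappa)\ \mathrm{flat}}\ \sum_{x,y}\sqrt{\E F\;\E\alpha_{t,\kappa}\;\E\beta_{t,\kappa}}
&\le\sum_{t,\kappa}\sqrt{2^{1-\ell}\Pr[T=t]\,A_{t,\kappa}B_{t,\kappa}}\\
&\le2^{(1-\ell)/2}\sum_t\sqrt{\Pr[T=t]\,A_tB_t}\ \le\ 2^{(1-\ell)/2}.
\end{align*}
The sum of $\E F$ over all $x,y,t,\kappa$ is at most 1. So (\ref{rect}) and H\"older's inequality give
\begin{equation}\label{total}
\sum_{(t,\kappa)\ \mathrm{flat}}\ \sum_{x,y}\E\sqrt{F\bar F}\le2^{-\theta(\ell-1)/2}\le2^{-2k}.
\end{equation}

Given $(x,y,G)$ and $T=t$, the keys are independent, with laws $p_\kappa=\bar\alpha_{t,\kappa}/\bar\alpha_t$ and $q_\kappa=\bar\beta_{t,\kappa}/\bar\beta_t$. If $p_\kappa q_\kappa<1/4$ then one factor is below $1/2$, and so $p_\kappa q_\kappa\le(1-p_\kappa)q_\kappa+p_\kappa(1-q_\kappa)$. Agreement on such a $\kappa$ is therefore at most twice as likely as disagreement. Thus, except with probability $5\delta$, the keys agree on a value $\kappa$ such that $(T,\kappa)$ is flat and $p_\kappa q_\kappa\ge1/4$.

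If in addition nobody leaks, then
\[
F\le\alpha_t\beta_t\le4^k\bar\alpha_t\bar\beta_t\le4^{k+1}\bar F,
\]
so $F\le2^{k+1}\sqrt{F\bar F}$. By (\ref{product}) and (\ref{total}), this case has probability at most $2^{k+1}2^{-2k}=2^{1-k}$. $\blacksquare$

\section*{Appendix B: proof of Theorem \ref{quantum}}
Put $\lambda=\lfloor k/4\rfloor$ and $\Lambda=\lceil N/\lambda\rceil$. Then $\lambda\ge4$, $\lambda\ge k/5$ and $N+\lambda\le5N/4$. The bound on $\gamma$ gives
\begin{equation}\label{gam}
2\gamma(N+\lambda)\le\lambda,\qquad\gamma\Lambda\le1,\qquad4\gamma\le1 .
\end{equation}
Part I isolates the part of a quantum state that can activate an RB. Part II removes the RBs one at a time.

\subsection*{Part I}
\begin{lemma}\label{split}
Let $\sigma_r$ be states indexed by a uniform $r\in\mathcal R$, with $|\mathcal R|\le2^N$. Put $\bar\sigma=\E_r\sigma_r$ and $\Delta=\E_r\KL(\sigma_r\|\bar\sigma)$. There are operators $H_r\ge0$ with
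\begin{equation}\label{H}
\E_rH_r\le\Lambda\bar\sigma,\qquad\E_r\Tr H_r\le2\Delta/\lambda,
\end{equation}
and with the following property. If $0\le X_r\le\mathbf 1$, $\E_rX_r\le2^{-k}\mathbf 1$ and $-X_r\le Y_r\le X_r$, then
\begin{equation}\label{test}
\big|\E_r\Tr(\sigma_r-H_r)Y_r\big|\le4\cdot2^{-\lambda/2}.
\end{equation}
\end{lemma}
For $i\ge0$, let $\Pi_i^r$ and $Q_i$ be the spectral projectors of $\sigma_r$ and $\bar\sigma$ on the interval $(2^{-\lambda(i+1)},2^{-\lambda i}]$. Write
\[
Q_i^{A}=\sum_{j\le i+1}Q_j,\qquad Q_i^{B}=\sum_{j=i+2}^{i+\Lambda+1}Q_j,\qquad Q_i^{C}=\sum_{j\ge i+\Lambda+2}Q_j .
\]
Let $A_r=\sum_iQ_i^A\Pi_i^r\sigma_r^{1/2}$, and define $B_r,C_r$ in the same way. Since $\sigma_r\le|\mathcal R|\bar\sigma$, the support of $\sigma_r$ lies in that of $\bar\sigma$, and so $A_r+B_r+C_r=\sigma_r^{1/2}$. Set
\[
H_r=B_rB_r^\dagger=\sum_iQ_i^B\,\Pi_i^r\sigma_r\,Q_i^B\le\sum_iQ_i^B\sigma_rQ_i^B .
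\]
Each $Q_j$ occurs in at most $\Lambda$ of the $Q_i^B$. Averaging over $r$ gives the first bound in (\ref{H}).

Let $\sigma_r$ and $\bar\sigma$ have eigenvectors $\varphi,\chi$ with eigenvalues $p_\varphi,q_\chi$. Consider the distributions $\mathsf P=p_\varphi|\langle\varphi|\chi\rangle|^2$ and $\mathsf Q=q_\chi|\langle\varphi|\chi\rangle|^2$ of \cite{NS}. Directly from the definitions,
\[
\KL(\sigma_r\|\bar\sigma)=\sum_{\varphi,\chi}\Big(\mathsf P\log\frac{\mathsf P}{\mathsf Q}-\frac{\mathsf P-\mathsf Q}{\ln2}\Big).
\]
Every term is nonnegative, and a term with $p_\varphi/q_\chi>2^\lambda$ is at least $\lambda\mathsf P/2$. Therefore
\[
\Tr H_r\le\mathsf P\big(p_\varphi/q_\chi>2^\lambda\big)\le2\KL(\sigma_r\|\bar\sigma)/\lambda ,
\]
which is the second bound in (\ref{H}).

Next, $\E_{\mathsf P}[p_\varphi/q_\chi]=\Tr\sigma_r^2\bar\sigma^{-1}\le|\mathcal R|$. Markov's inequality gives
\[
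\Tr C_rC_r^\dagger\le\mathsf P\big(p_\varphi/q_\chi>2^{\lambda(\Lambda+1)}\big)\le2^{-\lambda}.
\]
For the remaining part,
\[
A_rA_r^\dagger\le\sum_i2^{-\lambda i}Q_i^A\le\sum_j2\cdot2^{-\lambda(j-1)}Q_j\le2^{2\lambda+1}\bar\sigma .
\]
With $V_r=A_r+C_r$ and $\|\cdot\|_2$ the Hilbert--Schmidt norm, these two bounds give
\[
\E_r\|X_r^{1/2}V_r\|_2^2\le2\cdot2^{2\lambda+1-k}+2\cdot2^{-\lambda}\le4\cdot2^{-\lambda}.
\]
We have $\sigma_r-H_r=V_r\sigma_r^{1/2}+B_rV_r^\dagger$. Also $Y_r=X_r^{1/2}Z_rX_r^{1/2}$ for a contraction $Z_r$, and $\|\sigma_r^{1/2}\|_2,\|B_r\|_2\le1$. Hence $|\Tr(\sigma_r-H_r)Y_r|\le2\|X_r^{1/2}V_r\|_2$. Averaging proves (\ref{test}). $\blacksquare$

\subsection*{Part II}
We may assume that the sender acts first and that both parties use every RB. Fix the data $D=d$. The sender's strategy is a tree. At each node $\tau$ she either performs a quantum measurement, which includes tossing coins, or uses an RB. Let $\rho_\tau$ be the state of the receiver's quantum system $\mathsf S$ conditioned on $\tau$.

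\textit{The auxiliary state.} Give each RB a register with values $\emptyset$ and $(w,r)$. Let $\pi$ be the law that gives $\emptyset$ probability $1-2^{-\lambda}$ and is uniform on the other values. Starting from the leaves, we define a state $\sigma_\tau$ on $M$, $\mathsf S$ and the registers of the RBs that are still unused at $\tau$.
\begin{enumerate}
\item At a leaf, $\sigma_\tau=P_{M|d,\tau}\otimes\rho_\tau$.
\item At a measurement, $\sigma_\tau$ is the average $\bar\sigma$ of the children's states.
\item If she uses the query side of an RB, $\sigma_\tau=\bar\sigma\otimes|\emptyset\rangle\langle\emptyset|$.
\item If she enters $w$ on the data side, apply Lemma \ref{split} to the children's states and put
\[
\sigma_\tau=(\bar\sigma-\gamma\E_rH_r)\otimes|\emptyset\rangle\langle\emptyset|+\gamma\,\E_r\big[H_r\otimes|w,r\rangle\langle w,r|\big].
\]
This is a state by (\ref{gam}) and (\ref{H}).
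\end{enumerate}

\textit{Its information content.} Let $\mathcal H(\tau)=\KL(\sigma_\tau\|P_M\otimes\rho_\tau\otimes\pi\otimes\dots\otimes\pi)$, where $P_M$ is the overall law of the message. The average of $\mathcal H$ over $d$ and the leaves is $I(R:M)$.

At a measurement, joint convexity shows that $\mathcal H(\tau)$ is at most the average over the children.

At an RB, all children have the same $\rho_\tau$. Replacing their states by $\bar\sigma$ lowers the average relative entropy by exactly $\Delta$, their average relative entropy to $\bar\sigma$. Adding the new register raises it by $\KL(\sigma_\tau\|\bar\sigma\otimes\pi)$. Every block of $\sigma_\tau$ is at most $\bar\sigma$ and the logarithm is operator monotone. So, with $H_r=0$ in case 3,
\[
\KL(\sigma_\tau\|\bar\sigma\otimes\pi)\le\gamma(N+\lambda)\,\E_r\Tr H_r-\log(1-2^{-\lambda})\le\Delta+2^{1-\lambda}.
\]
Thus each RB increases $\mathcal H$ by at most $2^{1-\lambda}$. At the root the reference state does not depend on $d$. Writing $W$ for all the registers, we obtain
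\begin{equation}\label{budget}
I(D:M\mathsf SW)\le I(R:M)+c\,2^{1-\lambda}.
\end{equation}

\textit{Simulation of the receiver.} Fix $j$ and an event for $G_j$. For a node $\tau$, run the receiver's strategy on $\sigma_\tau$ as follows. An RB that the sender has already used answers with its true conditional law. Any other RB answers uniformly if its register is $\emptyset$. If its register is $(w,r)$, it answers the query $q$ with a sign of mean $g(q,w,r)$.

At a leaf this is the real experiment. At a measurement node, the probability of the event is the average over the children. In case 3 it differs from that average by at most $2^{-k}$, by (\ref{rb}) and (\ref{sparse}).

In case 4, the receiver's actions before he uses this RB define a measurement $\{E_q\}$ that selects his query. For each answer $e$, his whole strategy defines an operator $0\le E_{q,e}\le E_q$ for making the query $q$ and ending in the event. These operators do not depend on $r$. Put
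\[
X_r=\sum_q|g(q,w,r)|\,E_q,\qquad Y_r=\tfrac12\sum_qg(q,w,r)\,(E_{q,+}-E_{q,-}).
\]
They satisfy the assumptions of Lemma \ref{split}. The average over the children differs from the probability at $\tau$ by $\gamma\E_r\Tr(\sigma_r-H_r)Y_r$, which is at most $2^{-\lambda/2}$ in absolute value.

At the root we obtain a measurement on $M\mathsf SW$ that does not depend on $d$. For every $d$, its outcome $G_j'$ is within total variation distance $\xi=c\,2^{-\lambda/2}$ of $G_j$. Data processing and the chain rule give
\[
\sum_jI(D_j:G_j'|D_{<j})\le I(D:M\mathsf SW).
\]
For two distributions within distance $\xi\le1/2$, the conditional entropies of a bit differ by at most the binary entropy of $\xi$ \cite{AS}. This is at most $2\sqrt\xi$, a bound that is trivial for $\xi>1/2$. Together with (\ref{budget}),
\[
\mathcal E\le c\,2^{1-\lambda}+2J\sqrt c\;2^{-\lambda/4}\le4Jc\,2^{-k/20}.\qquad\blacksquare
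\]

\section*{Appendix C: proof of Theorem \ref{classical}}
Here $x,a$ denote the sender's input and output for one box, and $y,b$ the receiver's. All boxes in the theorem have uniform marginals. Part I gives a condition on single boxes that bounds the excess of every test. Part II verifies it.

\subsection*{Part I}
A \emph{$(\kappa,\eta)$-model} of a box consists of:
\begin{itemize}
\item a finite variable $W$ with a reference law $\pi$;
\item a law $\pi_{x,\nu}$ of $W$ for every input $x$ and every distribution $\nu$ of $a$;
\item a vector $\psi(W)$, and random vectors $z^{x,a}$, all with real coordinates indexed by $(y,b)$.
\end{itemize}
We require three properties.
\begin{enumerate}
\item[(M1)] $\E z^{x,a}_{y,b}=P(b|x,y,a)$, and $\E\big(\sum_b\phi_bz^{x,a}_{y,b}\big)^2\le\sum_b\phi_b^2P(b|x,y,a)$ for all $y$ and all real $\phi$.
\item[(M2)] If $W\sim\pi_{x,\nu}$ and $a\sim\nu$, then $\E\psi(W)=\E z^{x,a}$, and $\E\psi\psi^{T}\le\E z^{x,a}(z^{x,a})^{T}$ as matrices.
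\item[(M3)] $\KL(\pi_{x,\nu}\|\pi)\le\kappa\,\KL(\nu\|U)+\eta$, and $\pi_{x,U}=\pi$.
\end{enumerate}

\begin{lemma}\label{models}
Suppose that a test uses shared randomness and boxes with uniform marginals, and that box $u$ has a $(\kappa,\eta_u)$-model with $\kappa\le1$. Then $\mathcal E\le\sum_u\eta_u$. If the sender's outputs total at most $m$ bits and $\sum_u\eta_u\le(1-\kappa)2^{-m}$, then (\ref{original}) holds.
\end{lemma}
Fix all shared and private coins. They are independent of $D$. On average, conditioning on them cannot lower the sum in (\ref{excess}) and cannot raise $I(R:M)$. So both strategies may be taken to be decision trees that use every box.

We may also assume equality in (M1), that is,
\begin{equation}\label{orth}
\E z^{x,a}_{y,b}z^{x,a}_{y,b'}=\mathbf 1[b=b']\,P(b|x,y,a).
\end{equation}
To arrange this, add to each block $y$ an independent centered Gaussian vector with the missing covariance. This preserves (M2).

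\textit{The auxiliary variables.} Fix $D=d$. For each node $\tau$ of the sender's tree we define a law $\mu_\tau$ of $M$ and of the variables $W_u$ of the unused boxes. At a leaf it is $P_{M|d,\tau}$. Suppose that at $\tau$ she enters $x$ into box $u$. Draw $a$ uniformly and $(M,W')\sim\mu_{\tau a}$. Let $\nu$ be the posterior law of $a$ given $(M,W')$, and draw $W_u\sim\pi_{x,\nu}$. Then $\mu_\tau$ is the law of $(M,W',W_u)$.

Put $\mathcal H(\tau)=\KL(\mu_\tau\|P_M\otimes\pi\otimes\dots\otimes\pi)$, with the reference law of each box in its own factor. Put $\Delta(\tau)=I(a:MW')=\E\KL(\nu\|U)$. Averaging over $a$ lowers the relative entropy by $\Delta(\tau)$, and adding $W_u$ raises it by $\E\KL(\pi_{x,\nu}\|\pi)$. By (M3),
\begin{equation}\label{step}
\mathcal H(\tau)\le\E_a\mathcal H(\tau a)-(1-\kappa)\Delta(\tau)+\eta_u .
\end{equation}
Let $W$ collect all the variables at the root. Iterating (\ref{step}) and averaging over $d$ gives
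\begin{equation}\label{budget2}
I(D:MW)\le\E_d\mathcal H(\mathrm{root})\le I(R:M)+\sum_u\eta_u .
\end{equation}

\textit{Estimating the receiver's answer.} Fix $j$ and a real function $\phi$ of $G_j$. For each value of $M$, a leaf $o$ of the receiver's tree specifies an input $y_u(o)$ and an output $b_u(o)$ for every box. Define the multilinear form
\[
\Phi_M\big((z^u)_u\big)=\sum_o\phi(G_j(o))\prod_uz^u_{y_u(o),b_u(o)} .
\]
For a node $\tau$ of the sender's tree, draw $(M,W)\sim\mu_\tau$. Evaluate $\Phi_M$ with $\psi(W_u)$ for the unused boxes and with independent vectors $z^{x,a}$ for the used ones. Call the result $\Phi_\tau$.

Two different leaves of the receiver first part at a box with the same input and different outputs. By (\ref{orth}) and independence, their cross term vanishes when $\tau$ is a leaf. (The same orthogonality keeps macroscopically local boxes closed under wirings \cite{NW}.) So at a leaf, $\Phi_\tau$ has the same mean and second moment as $\phi(G_j)$ given $d,\tau$.

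Now pass from the children $\tau a$ to $\tau$. Condition on $M$, on $W'$ and on the vectors of the earlier boxes. Then $a$ has law $\nu$, and $\Phi_M$ is a fixed linear form in the vector of box $u$. By (M2), the mean is preserved and the second moment does not increase. At the root we obtain a function $\Psi(M,W)$, the same for all $d$, with
\begin{equation}\label{moments}
\E[\Psi|d]=\E[\phi(G_j)|d],\qquad\E[\Psi^2|d]\le\E[\phi(G_j)^2|d].
\end{equation}

\textit{From moments to information.} This step is the $\chi^2$ comparison of channels \cite{MakP}. For distributions $p_1\ll p_0$ and $p_t=(1-t)p_0+tp_1$, Taylor's formula gives
\[
\KL(p_1\|p_0)=\frac1{\ln2}\int_0^1(1-t)\,\sup_\phi\big[2\E_{p_1}\phi-2\E_{p_0}\phi-\E_{p_t}\phi^2\big]\,dt,
\]
since the supremum equals $\sum(p_1-p_0)^2/p_t$. Take for $p_0$ and $p_1$ the laws conditioned on $D_{<j}$ and on $D_{\le j}$. By (\ref{moments}), the supremum for $G_j$ is at most the supremum for $(M,W)$. Hence $I(D_j:G_j|D_{<j})\le I(D_j:MW|D_{<j})$. Summing over $j$ and using (\ref{budget2}) proves the first claim.

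\textit{The exact bound.} Fix also the randomness of the channel, which on average cannot raise $H(M)$. Then $M$ is a function of $d$ and the leaf, and $I(R:M)=H(M)$. For each $d$ there are two cases.

If $M$ is constant given $d$, then by induction every posterior $\nu$ is uniform and every $W_u$ has its reference law. So $\mathcal H$ is the same at all nodes.

Otherwise $H(M|d)\ge2^{-m}$, because every leaf has probability at least $2^{-m}$. We have $\Delta(\tau)\ge I(a:M|d,\tau)$, so the expected sum of the $\Delta(\tau)$ along a path is at least $H(M|d)$. The negative terms in (\ref{step}) therefore absorb $\sum_u\eta_u$.

In both cases $\mathcal H(\mathrm{root})$ is at most the average of $\mathcal H$ over the leaves. So $I(D:MW)\le H(M)$. $\blacksquare$

\subsection*{Part II}
\textit{CHSH boxes.} Let $W=(W_0,W_1)\in\{\pm1\}^2$ and $\pi=U$. Under $\pi_{x,\nu}$, the sign $W_x$ has law $v\nu+(1-v)U$, and the other sign is independent and uniform. Put
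\[
\zeta_y=\frac{W_0+(-1)^yW_1}{\sqrt2},\qquad\psi_{y,b}=\frac{1+b\,\zeta_y}2 .
\]
Let $z^{x,a}$ be $\psi(W)$ with $\nu$ the point mass at $a$. Then $\E\zeta_y=va(-1)^{xy}/\sqrt2$ and $\E\zeta_y^2=1$. These are the first two moments of $b$, so (M1) holds. Property (M2) holds with equality, because $\pi_{x,\nu}$ is affine in $\nu$. Convexity gives (M3) with $(\kappa,\eta)=(v,0)$.

\textit{Boxes of kind (i).} In either orientation, with output alphabets $\mathcal A,\mathcal B$, the box has the form
\[
P(a,b|x,y)=\frac{1+\gamma h(x,y,a,b)}{|\mathcal A||\mathcal B|}.
\]
Here $|h|\le1$, $\E_ah=\E_bh=0$ and $\E_{a,b}h^2\le2^{-k}$, where the averages are uniform. There are at most $2^N$ pairs $(x,a)$. Write $h_{x,a}$ for the vector with coordinates $h(x,y,a,b)$.

Put $L=16N$ and $Z=2^N$. The variable $W$ is either $\emptyset$ or an item $(x',a',\pm,\omega)$, with a weight
\[
\omega\in\{L/k\}\cup\{2^iL:\ 0\le i\le Z\}.
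\]
Let $\zeta(\emptyset)=0$, $\zeta(x',a',\pm,\omega)=\pm\omega\,h_{x',a'}$ and $\psi=(1+\gamma\zeta)/|\mathcal B|$. The reference law gives each item the probability
\[
\pi(x',a',\pm,\omega)=\frac1{2^{N+1}(Z+2)\,\omega^2}.
\]
Since $\omega\ge16$, the items have total probability at most $1/256$. Under $\pi$, the vector $\zeta$ has mean zero and second moment matrix $\Gamma=2^{-N}\sum_{x',a'}h_{x',a'}h_{x',a'}^T$. These items serve as decoys among which the sender's true item is hidden.

Given $x,\nu$, put $f(a)=|\mathcal A|\nu(a)-1$. For $f(a)\ne0$ choose a weight as follows.
\begin{itemize}
\item If $f(a)>2^{k/2}$, call $a$ \emph{heavy} and put $\omega(a)=L/k$.
\item Otherwise put $\omega(a)=2^iL$, where $i\in\{0,\dots,Z\}$ is least such that $2^i|f(a)|\ge1$. If there is no such $i$, take $i=Z$.
\end{itemize}
The law $\pi_{x,\nu}$ is obtained from $\pi$ by moving, for each such $a$, the probability
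\[
p(a)=\frac{|f(a)|}{|\mathcal A|\,\omega(a)}
\]
from $\emptyset$ to the item $(x,a,\operatorname{sgn}f(a),\omega(a))$. In particular $\pi_{x,U}=\pi$.

\textit{Property (M3).} Let $\vartheta(f)=(1+f)\ln(1+f)-f$. Then $\Delta=\E_a\vartheta(f(a))$ is $\KL(\nu\|U)$ in nats. For all $f\ge-1$ we have $\vartheta(f)\ge\min\{f^2,|f|\}/3$. For heavy $a$ we have $\vartheta(f)\ge f(\ln(1+f)-1)\ge kf/4$, since $k\ge16$. In every case, $|f|/\omega\le(4\vartheta(f)+4^{-Z})/L$. Hence
\[
\sum_ap(a)\le\frac{4\Delta+4^{-Z}}L .
\]
This is below $1/2$ because $\Delta\le N$, so $\pi_{x,\nu}$ is a probability law.

Let $\pi(a)$ be the reference probability of the item assigned to $a$. Since $|f|\omega\le L|\mathcal A|$ and $Z+2\le2^{N+1}$, we have $p(a)/\pi(a)\le64N\,4^N$. The value $\emptyset$ contributes a nonpositive term to the relative entropy. In nats, and for $N\ge16$,
\[
\KL(\pi_{x,\nu}\|\pi)\le\sum_ap(a)\Big(1+\ln\Big(1+\frac{p(a)}{\pi(a)}\Big)\Big)\le2N\sum_ap(a)\le\frac\Delta2+\frac{4^{-Z}}8 .
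\]
So (M3) holds with $(\kappa,\eta)=(1/2,4^{-Z})$.

\textit{Property (M2).} Under $\pi_{x,\nu}$, the mean of $\zeta$ is $\E_af(a)h_{x,a}=\E_{a\sim\nu}h_{x,a}$. Its second moment matrix is $\Gamma+\E_a|f(a)|\,\omega(a)\,h_{x,a}h_{x,a}^T$. We have $|f|\omega\le(1+f)L/k$ for heavy $a$, and $|f|\omega\le2^{k/2}L$ otherwise. So this matrix is at most $\E_{a\sim\nu}\Sigma^{x,a}$, where
\[
\Sigma^{x,a}=\Gamma+2^{k/2}L\;\E_{a'}h_{x,a'}h_{x,a'}^T+\frac Lk\,h_{x,a}h_{x,a}^T .
\]
Let $\zeta^{x,a}$ be Gaussian with mean $h_{x,a}$ and covariance $\Sigma^{x,a}$, and put $z^{x,a}=(1+\gamma\zeta^{x,a})/|\mathcal B|$. Then (M2) holds.

\textit{Property (M1).} The mean of $z^{x,a}$ is correct. It remains to compare the variance of $\sum_b\phi_bz^{x,a}_{y,b}$ with the variance of $\phi$ under $P(\cdot|x,y,a)$. The latter is at least $(1-\gamma)\Var_U\phi$, because $P(\cdot|x,y,a)\ge(1-\gamma)U$.

Since $\E_bh=0$, we have $(\E_b\phi_bh)^2\le\Var_U\phi\cdot\E_bh^2$. So the former variance is at most
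\[
\gamma^2\Big(2^{-k}+2^{-k/2}L+\frac Lk\Big)\Var_U\phi\le\frac{18\gamma^2N}k\Var_U\phi\le\frac12\Var_U\phi .
\]
Here we used $2^{k/2}\ge16k$ for $k\ge16$. Since $\gamma\le1/6$, this proves (M1).

\textit{Boxes of kind (ii).} Use the same construction with $h=ab\,u(x,y)$, omitting the weight $L/k$. Now $|f|\le1$, no output is treated as heavy, and $|f|\omega\le2L$. The proof of (M3) is unchanged. The decoys have second moment matrix at most $\Gamma$, so (M2) holds with $\Sigma^{x,a}=\Gamma+2L\,\E_{a'}h_{x,a'}h_{x,a'}^T$. Property (M1) follows from $\gamma^2(1+32N)\le1-\gamma$, which holds for $\gamma\le1/(6\sqrt N)$ and $N\ge16$.

\textit{Conclusion.} Apply Lemma \ref{models} with $\kappa=\max\{v,1/2\}$ and $\sum_u\eta_u=c\,4^{-Z}$. This gives the bound on $\mathcal E$. Under the additional assumptions, $m\le Z$, $c\le2^N$ and $1-\kappa\ge2^{-N}$. Since $Z\ge2N$,
\[
c\,4^{-Z}\le2^{N-2Z}\le2^{-N-Z}\le(1-\kappa)2^{-m},
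\]
and (\ref{original}) follows. $\blacksquare$

\end{document}
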